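# Limits of Closed-Form Expected Hypervolume Improvement for Parallel Multi-Objective Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected hypervolume improvement of a batch of $q$ candidates ($q$EHVI) has a simple analytic expression when $q=1$ and the outcomes are uncorrelated. In other settings it is usually estimated by Monte Carlo integration. We determine when a finite exact formula exists. Our formulas take the mean of a Gaussian posterior as input, for any fixed positive definite covariance. They may use arithmetic, nondegenerate implicit equations, and arbitrarily nested calls to *arbitrary* $C^\infty$ functions of at most $k$ arguments. For every Pareto front and every such covariance, we find the least $k$ for which $q$EHVI, or its gradient, has a formula on some open set. Without constraints, this is $q$ for independent objectives and $qM$ for $M$ pairwise correlated objectives. In particular, univariate special functions suffice only in the case already known. For two independent objectives, no constraints, and a front of $K-1$ points, we also prove that a formula with $k=q$ needs at least $K2^{q-2}/(q+1)$ calls. The inclusion-exclusion formula is therefore optimal in this model up to a factor $8(q+1)$. The same method shows that an $n$-variate normal distribution function whose covariance does not split into blocks is not a superposition of $C^\infty$ functions of fewer variables.

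## 1 Introduction

An engineer who can build several prototypes at once, and who cares about several performance measures, has to decide which batch of designs to test next. Multi-objective Bayesian optimization (BO) makes this decision by maximizing an acquisition function. The maximization requires many evaluations of that function and its gradient, so exact formulas are valuable. This paper asks which exact formulas can exist.

### 1.1 Background

**Hypervolume improvement.** We maximize $M$ objectives. The hypervolume of a finite set in $\mathbb R^M$ is the volume of the region that it dominates above a reference point $r$. The hypervolume improvement (HVI) of a batch is the volume that the batch adds to the current Pareto front $\mathcal P$.

**Parallel BO.** A Gaussian process model gives the outcomes of $q$ candidates a joint posterior $\mathcal N(\mu,\Sigma)$. The expected HVI under this posterior is $q$EHVI. Daulton, Balandat and Bakshy [1] write HVI as an inclusion-exclusion sum over $K$ boxes and $2^q-1$ subsets of the batch. They then average this sum over posterior samples and differentiate it automatically.

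### 1.2 Limitations of current approaches

Sampling is used in [1] because no analytic expression is known for $q>1$ or for correlated outcomes. This leaves two questions.

1. Is there an analytic expression that has been overlooked? Proving that $q$EHVI is not elementary would not answer this. The formula for $q=1$ already uses the normal distribution function $\Phi$, and a better formula might use any other special function.
2. Must an exact formula be exponentially long in $q$? For fixed $M$, the HVI of a single sample can be computed in polynomial time [2]. One could hope for a similar saving for the expectation.

### 1.3 Contributions

We study finite formulas in $\mu$, with $\Sigma$ positive definite, in which every $C^\infty$ function of at most $k$ arguments is available as a primitive.

- Theorem 1 gives the least $k$ for which $q$EHVI or its gradient has a formula, for every front and covariance, with or without outcome constraints. Univariate primitives suffice if and only if $q=1$ and the outcomes are uncorrelated.
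- Theorem 2 gives the corresponding answer for the multivariate normal distribution function.
- Theorem 3 treats $M\ge2$ independent objectives without constraints, where $k=q$ is the least possible value. It shows that exponentially many calls are then needed. For $M=2$ the bound matches inclusion-exclusion up to a factor $O(q)$.

The results use no complexity assumption. They concern exact evaluation and do not restrict approximation.

## 2 Related Work

For $q=1$ and independent objectives, EHVI is a finite combination of univariate normal densities and distribution functions [3]. For one objective, multi-point expected improvement and its gradient can be written using normal distribution functions of dimension up to $q$ [4, 5], by Tallis's moment formula [6]. Owen [7] reduces the bivariate normal integral to another function of two variables. Plackett [8] and Koyama and Takemura [9] give differential equations in every dimension. These are all positive results. Hypervolume is #P-hard to compute when $M$ grows [10], but that does not address fixed $M$.

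Liouville proved that $\Phi$ is not elementary [11], and his theory has been extended to specified families of special functions [12, 13]. A recent Liouville-type result for a Gaussian process survival probability excludes elementary formulas but not formulas involving $\Phi$ [14]. Ax-Schanuel theorems [15, 16] control compositions of functions that solve given differential equations. Our primitives need not satisfy any differential equation.

Allowing arbitrary primitives leads to Hilbert's thirteenth problem; see [17]. Continuous univariate functions and addition represent every continuous function on a cube [18], so some regularity assumption is necessary. For smooth primitives, counting arguments show that non-representable functions exist. Ostrowski [19] gave an explicit example for analytic univariate primitives by exhibiting a function that satisfies no algebraic partial differential equation. Monodromy provides other obstructions [20]. Neither criterion applies here, since normal distribution functions are entire and satisfy linear equations with polynomial coefficients. To our knowledge, Theorem 2 is new even for the bivariate normal distribution.

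Our proof borrows several ideas. The use of Kähler differentials, and the pole argument for exponentials, follow Ax [15]. Testing implicit definability with derivations follows Wilkie [21]. Lemma 4 is the standard Maurer-Cartan computation, as used in [16]. The link between connected posets and sums over linear extensions appears in Greene [22]. Lower bounds from the rank of a matrix of mixed derivatives go back to Abelson [23].

## 3 Closed Forms for $q$-Expected Hypervolume Improvement

### 3.1 A review of the inclusion-exclusion formula

Let $y=(y_{im})\sim\mathcal N(\mu,\Sigma)$, where $i\in[q]$ indexes candidates and $m\in[M+V]$ indexes outcomes. The first $M\ge1$ outcomes are objectives and the other $V\ge0$ are constraints. A candidate is feasible if all its constraint values are nonnegative, and only feasible candidates contribute to HVI.

Throughout, $\Sigma$ is positive definite. The front $\mathcal P$ is finite and possibly empty. Its points exceed $r$ in every coordinate, since other points contribute no volume.

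Let $\mathcal Z_m$ consist of $r_m$ and the $m$-th coordinates of the points of $\mathcal P$. Expanding a box decomposition shows that the indicator of the non-dominated region above $r$ equals, almost everywhere,

$$\sum_{c\in\mathcal Z_1\times\dots\times\mathcal Z_M}w_c\,\mathbb 1[z\ge c].\tag{1}$$

The coefficients $w_c$ are unique and not all zero. Inclusion-exclusion, as in [1], gives $q$EHVI as

$$\alpha(\mu)=\sum_c w_c\sum_{\emptyset\ne S\subseteq[q]}(-1)^{|S|+1}\,\mathbb E\Bigg[\prod_{m\le M}\Big[\min_{i\in S}y_{im}-c_m\Big]_+\prod_{m>M}\prod_{i\in S}\mathbb 1[y_{im}\ge0]\Bigg],\tag{2}$$

where $[t]_+=\max(t,0)$. The function $\alpha$ is real analytic.

### 3.2 Formulas

From now on, *smooth* means $C^\infty$.

**Definition 1.** A *$k$-ary formula* at $\mu^0$ consists of smooth functions $z_1,\dots,z_s$ of $\mu$, defined near $\mu^0$, and $s$ equations that they satisfy. The Jacobian of the equations with respect to $z$ must be invertible at $\mu^0$. Each equation is either

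- a polynomial equation in $(\mu,z)$, or
- a *call* $z_{i_0}=g(z_{i_1},\dots,z_{i_l})$, where $l\le k$ and $g$ is any function that is smooth near the relevant point.

The formula *computes* each of $z_1,\dots,z_s$.

This includes every straight-line program made of arithmetic and smooth $k$-ary primitives, because such a program has a triangular Jacobian. It also includes linear solves, simple roots of polynomials, inverse functions such as $\Phi^{-1}$, and nondegenerate fixed points. A finite program that also uses comparisons, minima and maxima follows a single branch on some open set, so our lower bounds apply to it.

The polynomials and primitives may depend on $\Sigma$, $\mathcal P$ and $r$ in any way. The lower bounds therefore cover formulas that take these quantities as further inputs.

Write $\Phi_j(b;\Gamma)$ for the distribution function of $\mathcal N(0,\Gamma)$ on $\mathbb R^j$. For fixed $\Gamma$, this is a $j$-ary primitive. A *normal call of dimension $j$* is a call to $\Phi_j$ in which all entries of both $b$ and the positive definite matrix $\Gamma$ are arguments.

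### 3.3 Which primitives are needed

**Definition 2.** Form a graph on $[q]\times[M+V]$. Join $(i,m)$ to $(i',m')$ if $\operatorname{Cov}(y_{im},y_{i'm'})\ne0$ or if $m=m'\le M$. Let $\kappa$ be the size of the largest connected component.

**Theorem 1.** *Fix $q,M,V,\mathcal P,r$, a positive definite $\Sigma$, a point $\mu^0$, and $k\ge1$. A $k$-ary formula at $\mu^0$ computing $\alpha$ exists if and only if $k\ge\kappa$. The same holds for a formula computing all components of $\nabla\alpha$. For $k<\kappa$, no formula exists even if normal calls of every dimension below $\kappa$ are also allowed.*

| Posterior | Least number of arguments |
|---|---|
| $q=1$, uncorrelated outcomes | $1$ |
| Independent models for the outcomes | $q$ |
| Pairwise correlated objectives, $V=0$ | $qM$ |
| No zero entry in $\Sigma$ | $q(M+V)$ |

The second row applies even when the candidates are independent of one another. Its case $M=1$ shows that the $q$-dimensional normal integrals in the formula of [4] cannot be replaced by finitely many of lower dimension.

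**Theorem 2.** *Let $\Gamma$ be a positive definite $n\times n$ matrix. Let $\kappa$ be the size of the largest connected component of the graph of its nonzero entries. At every point, and for $k\ge1$, the function $b\mapsto\Phi_n(b;\Gamma)$ has a $k$-ary formula if and only if $k\ge\kappa$. Allowing normal calls of dimension below $\kappa$ does not change this.*

### 3.4 How many calls are needed

Let $K$ be one plus the number of distinct non-dominated points in the projection of $\mathcal P$ to the first two objectives. For $M=2$, this is the number of boxes $|\mathcal P|+1$ used in [1].

**Theorem 3.** *Suppose that $M\ge2$, $V=0$, and the objectives are independent, each with an arbitrary positive definite $q\times q$ covariance. Let $q\le k<2q$. At any point, every $k$-ary formula computing $\alpha$ contains at least*

$$\frac{K}{k+1}\sum_{j>k/2}\binom qj$$

*calls. For $k=q$, this is at least $K2^{q-2}/(q+1)$. Conversely, (2) gives a $q$-ary formula with at most $M(|\mathcal P|+1)(2^q-1)$ calls.*

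Polynomial equations are free in this count. For $M=2$ and $k=q$, the two bounds differ by a factor of less than $8(q+1)$. For fixed $\varepsilon>0$, the lower bound remains exponential in $q$ when $k\le(2-\varepsilon)q$. This range is essentially the largest possible for two objectives, because $\alpha$ is then itself a function of $2q$ variables.

## 4 Differentiating with Respect to the Special Functions

This section explains the method. The appendices contain the complete proofs.

Consider the standard Gaussian probability $p$ of a planar wedge, as a function of the mean. Let $(\ell_1,\ell_2)$ and $(\ell_1',\ell_2')$ be orthonormal coordinates adapted to the two sides of the wedge. Then

$$dp=\Phi(\ell_2)\,d\Phi(\ell_1)+\Phi(\ell_2')\,d\Phi(\ell_1').$$

Suppose the angle is not a right angle. The equation is preserved if we add a constant to $\Phi(\ell_1)$. It is also preserved if we add a constant to $\Phi(\ell_2)$ and add the same multiple of $\Phi(\ell_1)$ to $p$. These two operations do not commute: their commutator adds a nonzero constant to $p$.

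We represent such operations by derivations of a field that contains all intermediate values of a hypothetical formula. A derivation need not obey the chain rule at a call. If it fixes the input and obeys the chain rule at *every* call, then it fixes the output. Three facts now lead to a contradiction.

1. The derivations that obey the chain rule for all functions of a given argument list form a Lie ideal. A commutator therefore inherits this property from either of its factors.
2. If $\ell$ is not a function of those arguments, the ideal contains a derivation that rescales $e^{-\ell^2/2}$. Taking a commutator with it moves the operation on $\Phi(\ell)$ into the ideal. This can be repeated for any number of calls.
3. A single argument cannot determine both $\ell_1$ and $\ell_2$.

We can therefore arrange that each univariate call is respected by one of the two operations. Their commutator respects every call and still changes $p$, which is impossible.

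In dimension $n$ we use an $n$-fold commutator. For Theorem 3, we build one commutator for each objective, threshold and large subset of the batch. We then compute the rank of the matrix obtained by applying two of them to $\alpha$.

## 5 Discussion

The known analytic case of EHVI is the only one that can be written with smooth univariate functions. With $q$-variate primitives and independent objectives an exact formula exists, but for $M\ge2$ it must be exponentially long. Since each Monte Carlo sample can be evaluated in polynomial time for fixed $M$ [2], this gives a rigorous reason for the sampling approach of [1].

Our results have three limitations. First, definite integrals and infinite series are not formulas in the sense of Definition 1, and we prove no lower bound on the cost of numerical approximation. Second, a formula must hold on an open set of posterior means. Lower-dimensional families of posteriors may have special formulas. Third, we assume $C^\infty$ primitives. The results fail for merely continuous primitives [18], and we do not settle the case of finite smoothness.

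---

## A Symmetries of a Formula

Write $\phi=\Phi'$. We use two classical facts.

- The functions $t$, $\phi(t)$ and $\Phi(t)$ are algebraically independent over $\mathbb C$. This holds because $\phi$ is transcendental and $\Phi$ is not elementary [11].
- For fields $F\subseteq E$ of characteristic zero, the differentials of a transcendence basis form a basis of the space $\Omega_{E/F}$ of Kähler differentials [24].

### A.1 Setting

Use the coordinates $\xi=\Sigma^{-1/2}\mu\in\mathbb R^N$. This linear change does not affect the calls of a formula. Let $E_0$ be the fraction field of $\mathbb C[[\xi-\xi^0]]$, where $\xi^0$ is the base point. We replace every smooth function by its Taylor series in $E_0$. This preserves polynomial identities and derivatives, and it is injective on analytic functions.

A *differential field* will mean a field $E\supseteq E_0$ with commuting derivations $\partial_1,\dots,\partial_N$ that extend the partial derivatives. Its *constants* are the elements with zero gradient. The constants of $E_0$ are $\mathbb C$.

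A *symmetry* is a derivation $\delta:E\to E$ that commutes with every $\partial_i$ and vanishes on the constants and on $\xi_1,\dots,\xi_N$. The symmetries form a Lie algebra $\mathcal G$ over the constants.

Let $U\subset E_0$ be finite. Choose $u_1,\dots,u_\rho\in U$ whose gradients form a basis of the span of $\nabla U$, and put

$$\mathcal F_U(E)=\{f\in E:\ \nabla f\in\operatorname{span}_E\nabla U\}.$$

This is the common kernel of those derivations in $\sum_iE\partial_i$ that vanish on $U$. Hence it is a subfield, and it is algebraically closed in $E$.

For $f\in\mathcal F_U(E)$, define $f_a$ by $\nabla f=\sum_af_a\nabla u_a$. Equality of mixed partial derivatives gives $\sum_a\nabla f_a\wedge\nabla u_a=0$. By Cartan's lemma, $f_a\in\mathcal F_U(E)$ and $f_{ab}=f_{ba}$.

The failure of the chain rule is measured by

$$\delta^Uf=\delta f-\sum_af_a\,\delta u_a.$$

Since $\delta$ commutes with $\partial_i$,

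$$\partial_i(\delta^Uf)=\sum_a(\partial_iu_a)\,\delta f_a-\sum_{a,b}f_{ab}(\partial_iu_b)\,\delta u_a=\sum_a(\partial_iu_a)\,\delta^U(f_a).\tag{3}$$

Thus $\delta^Uf\in\mathcal F_U(E)$ and $(\delta^Uf)_a=\delta^U(f_a)$. Let $\mathcal N_U$ be the space of symmetries for which $\delta^U$ vanishes on all of $\mathcal F_U(E)$.

### A.2 Symmetries that obey the chain rule

**Lemma 1.** *$\mathcal N_U$ is an ideal of $\mathcal G$.*

*Proof.* Let $\varepsilon\in\mathcal N_U$, $\delta\in\mathcal G$ and $f\in\mathcal F_U(E)$, and put $h=\delta^Uf$. By (3),

$$\varepsilon\delta f=\varepsilon\Big(h+\sum_af_a\delta u_a\Big)=\sum_ah_a\,\varepsilon u_a+\sum_{a,b}f_{ab}\,\varepsilon u_b\,\delta u_a+\sum_af_a\,\varepsilon\delta u_a,$$

$$\delta\varepsilon f=\delta\Big(\sum_af_a\varepsilon u_a\Big)=\sum_ah_a\,\varepsilon u_a+\sum_{a,b}f_{ab}\,\delta u_b\,\varepsilon u_a+\sum_af_a\,\delta\varepsilon u_a.$$

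Subtracting and using $f_{ab}=f_{ba}$ gives $[\varepsilon,\delta]^Uf=0$. ∎

Suppose the $j$-th call of a formula is $t_0=g(t_1,\dots,t_l)$. Let $U_j=\{t_1,\dots,t_l\}$, and let $g_\nu\in E_0$ be the $\nu$-th partial derivative of $g$ evaluated at these arguments. The *defect* of a symmetry $\delta$ at this call is

$$h_j(\delta)=\delta t_0-\sum_\nu g_\nu\,\delta t_\nu.$$

**Lemma 2.** *The defect $h_j(\delta)$ lies in $\mathcal F_{U_j}(E)$, and it vanishes if $\delta\in\mathcal N_{U_j}$. For each computed function $z$, there are $A_j\in E_0$ such that*

$$\delta z=\sum_jA_j\,h_j(\delta)\qquad\text{for all }\delta\in\mathcal G.$$

*Proof.* By the ordinary chain rule, all the $t_\nu$ and $g_\nu$ lie in $\mathcal F_{U_j}(E)$, and $(t_0)_a=\sum_\nu g_\nu(t_\nu)_a$. Hence $h_j(\delta)=\delta^{U_j}t_0-\sum_\nu g_\nu\delta^{U_j}t_\nu$. This proves the first sentence.

Now multiply the vector $(\delta z_1,\dots,\delta z_s)$ by the Jacobian of the formula. The result is $0$ in the row of a polynomial equation and $h_j(\delta)$ in the row of the $j$-th call. The Jacobian is invertible over $E_0$, because its determinant has a nonzero constant term. ∎

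### A.3 Existence of symmetries

**Lemma 3.** *Let $U_1,\dots,U_J\subset E_0$ be finite, and let $U_0=\emptyset$. There are a differential field $E$, symmetries $\delta_j\in\mathcal N_{U_j}$ for $0\le j\le J$, and a further symmetry $\delta_0'$ such that:*

*(i) $\delta_j(e^w)\ne0$ for every polynomial $w\in\mathbb C[\xi]$ outside $\mathcal F_{U_j}(E_0)$;*

*(ii) $\delta_0\phi(\ell)\cdot\delta_0'\Phi(\ell)\ne\delta_0'\phi(\ell)\cdot\delta_0\Phi(\ell)$ for every nonconstant real affine function $\ell$.*

*Proof.* **Step 1: a universal module.** Let $E$ be a differential field, fix $U$, and write $\mathcal F=\mathcal F_U(E)$. The $\partial_i$ act on $\Omega_{E/\mathbb C(\xi)}$ by the commuting Lie derivatives

$$\partial_i(f\,dg)=(\partial_if)\,dg+f\,d(\partial_ig).$$

The calculation (3), with $d$ in place of $\delta$, shows that they preserve the $E$-span of the elements $df-\sum_af_a\,du_a$, $f\in\mathcal F$. Let $\Omega_U(E)$ be the quotient by this span.

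Define an $E$-linear map

$$\iota:\Omega_U(E)\to\Omega_{E/\mathcal F},\qquad \iota(df)=d_{\mathcal F}f-\sum_i(\partial_if)\,d_{\mathcal F}\xi_i.$$

It is well defined: the right side is a derivation in $f$, it vanishes on $\mathbb C(\xi)$, and the induced map kills the elements just listed.

Choose $D_a\in\sum_iE\partial_i$ with $D_au_b=\mathbb 1[a=b]$. The derivation $f\mapsto df-\sum_a(D_af)\,du_a$ into $\Omega_U(E)$ vanishes on $\mathcal F$, so it induces a map $\Omega_{E/\mathcal F}\to\Omega_U(E)$. Since $\sum_i(\partial_if)D_a\xi_i=D_af$, this map is a left inverse of $\iota$. Thus $\iota$ is injective.

**Step 2: enlarging the field.** Let $E'\supseteq E$ be a differential field and put $\mathcal F'=\mathcal F_U(E')$. We claim that $E$ and $\mathcal F'$ are linearly disjoint over $\mathcal F$.

Otherwise, take a shortest relation $\sum_sf_sc_s=0$ in which $f_s\in E$, $f_1=1$, and the $c_s\in\mathcal F'$ are linearly independent over $\mathcal F$. Apply any derivation in $\sum_iE\partial_i$ that vanishes on $U$. The resulting relation is shorter, so it is trivial. Hence every $f_s$ lies in $\mathcal F$, a contradiction.

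A transcendence basis of $E/\mathcal F$ therefore stays algebraically independent over $\mathcal F'$. So $E'\otimes_E\Omega_{E/\mathcal F}\to\Omega_{E'/\mathcal F'}$ is injective. By Step 1,

$$E'\otimes_E\Omega_U(E)\longrightarrow\Omega_U(E')\quad\text{is injective.}\tag{4}$$

**Step 3: construction.** Let $j$ run over $0,0',1,\dots,J$, with $U_{0'}=\emptyset$ and $\delta_{0'}=\delta_0'$. Let $E_1$ be the fraction field of the symmetric algebra of $\bigoplus_j\Omega_{U_j}(E_0)$ over $E_0$. The $\partial_i$ extend to commuting derivations of $E_1$. Define $\delta_j:E_0\to E_1$ by sending $f$ to $df$ in the $j$-th summand.

Suppose we have derivations $\delta_j:E_t\to E_{t+1}$ that commute with the $\partial_i$ and factor through $\Omega_{U_j}(E_t)$. They induce $E_{t+1}$-linear maps

$$\lambda_j:E_{t+1}\otimes_{E_t}\Omega_{U_j}(E_t)\to E_{t+1}$$

that commute with the $\partial_i$. By (4), the domain of $\lambda_j$ is a subspace of $\Omega_{U_j}(E_{t+1})$.

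Take the symmetric algebra of $\bigoplus_j\Omega_{U_j}(E_{t+1})$ over $E_{t+1}$, and impose $\omega=\lambda_j(\omega)$ on these subspaces. The ideal of relations is stable under the $\partial_i$. The quotient is the symmetric algebra of a complementary subspace, so it is a polynomial ring over $E_{t+1}$. Let $E_{t+2}$ be its fraction field. Sending $f$ to $df$ in the $j$-th summand extends $\delta_j$ to a derivation $E_{t+1}\to E_{t+2}$ with the same properties.

On $E=\bigcup_tE_t$, each $\delta_j$ is a derivation that commutes with the $\partial_i$, vanishes on $\mathbb C(\xi)$, and satisfies $\delta_j^{U_j}=0$. A constant $f$ lies in $\mathcal F_{U_j}(E)$ and has all $f_a=0$, so $\delta_jf=0$. Thus $\delta_j\in\mathcal N_{U_j}$.

**Step 4: nonvanishing.** For (i), put $\mathcal F=\mathcal F_{U_j}(E_0)$ and $f=e^w$. The space $\Omega_{U_j}(E_0)$ embeds in $E_1$. It therefore suffices to show that

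$$\iota(df)=d_{\mathcal F}f-f\,d_{\mathcal F}w\ne0.$$

The element $w$ is transcendental over $\mathcal F$. If $f$ is transcendental over $\mathcal F(w)$, the two differentials are linearly independent. Otherwise, $\mathcal F(w,f)$ is a function field in one variable over $\mathcal F$. At a pole of $w$, the differential $d_{\mathcal F}w$ has a pole of order at least two, whereas $d_{\mathcal F}f/f$ has at most a simple pole. So they differ, and they remain different in $\Omega_{E_0/\mathcal F}$.

For (ii), note that $\Omega_\emptyset(E_0)=\Omega_{E_0/\mathbb C(\xi)}$. In this space, $d\phi(\ell)$ and $d\Phi(\ell)$ are linearly independent by the two classical facts. The four elements in (ii) are therefore algebraically independent over $E_0$. ∎

### A.4 Normal calls

Let $[\mathcal G,\mathcal G]$ denote the span, over the constants, of all commutators.

**Lemma 4.** *An iterated commutator of $n$ elements of $[\mathcal G,\mathcal G]$ has zero defect at every normal call of dimension $j<n$.*

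*Proof.* For $T\subseteq[j]$, write $\Phi_T=\Phi_{|T|}(b_T;\Gamma_{TT})$, with $\Phi_\emptyset=1$. For $S\subseteq[j]$, put $Y_{S,T}=\big(\prod_{i\in S}\partial_{b_i}\big)\Phi_T$. The matrix $Y$ is supported on the pairs $S\subseteq T$ and has positive diagonal. Conditioning on the $i$-th coordinate gives

$$\Big(b_i+\sum_l\Gamma_{il}\,\partial_{b_l}\Big)Y_{S,T}=0\qquad(i\in S).$$

Also $\partial_{b_l}Y_{S,T}=Y_{S\cup l,T}$ for $l\notin S$. By inverting $\Gamma_{SS}$, we can solve for all first derivatives in $b$. Derivatives in $\Gamma$ are constant multiples of second derivatives in $b$, by the Gaussian heat equation.

Hence, for each argument $t_\nu$ of the call, $\partial Y/\partial t_\nu=B_\nu Y$. Here $B_\nu$ is supported on $S\subseteq T$ and is rational in the arguments, with denominators that are products of principal minors of $\Gamma$. This is the system of [8, 9].

Substitute the arguments of the call. For any $\mathbb C$-linear derivation $\varepsilon$ of $E$, put $B(\varepsilon)=\sum_\nu B_\nu\,\varepsilon t_\nu$, and define $C(\varepsilon)$ by

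$$\varepsilon Y=B(\varepsilon)Y+YC(\varepsilon).$$

Derivations obey the chain rule for rational functions. Equality of the mixed partial derivatives of $Y$ therefore gives

$$B([\varepsilon,\varepsilon'])=\varepsilon B(\varepsilon')-\varepsilon'B(\varepsilon)-[B(\varepsilon),B(\varepsilon')].$$

Expanding $[\varepsilon,\varepsilon']Y$ then yields

$$C([\varepsilon,\varepsilon'])=[C(\varepsilon),C(\varepsilon')]+\varepsilon C(\varepsilon')-\varepsilon'C(\varepsilon).$$

Since $C(\partial_i)=0$, this shows that $C(\delta)$ is constant for $\delta\in\mathcal G$. It follows that $C$ is a Lie algebra homomorphism on $\mathcal G$.

The values of $C$ are supported on $S\subseteq T$, so its values on $[\mathcal G,\mathcal G]$ are supported on $S\subsetneq T$. A product of more than $j$ such matrices is zero. The commutator $\zeta$ in the statement thus satisfies $\zeta Y=B(\zeta)Y$. The $(\emptyset,[j])$ entry of this identity says that the defect is zero. ∎

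## B Symmetries of Gaussian Cone Probabilities

A *cone of rank $n$* is a set

$$\mathcal K=\{z\in\mathbb R^N:\ \langle v_i,z-z^0\rangle\ge0\text{ for }i\in[n]\}$$

with linearly independent normals $v_i$. Its *normal space* is $W=\operatorname{span}(v_i)$ and its *apex* is $z^0+W^\perp$. It is *irreducible* if the graph joining non-orthogonal normals is connected. Put $p_{\mathcal K}(\xi)=\mathbb P(\xi+Z\in\mathcal K)$, where $Z\sim\mathcal N(0,I_N)$.

### B.1 The differential equation

For $i\notin S$, let $e_{S,i}$ be the normalized component of $v_i$ orthogonal to $\{v_l:l\in S\}$. We call the affine functions $\ell_{S,i}(\xi)=\langle e_{S,i},\xi-z^0\rangle$ the *forms* of the cone. Define a matrix $\mathsf P=\mathsf P_{\mathcal K}$, indexed by subsets of $[n]$, by

$$\mathsf P_{S,T}=\mathbb P\big(\ell_{S,i}(\xi+Z)\ge0\text{ for all }i\in T\setminus S\big)\qquad(S\subseteq T),$$

with all other entries zero. Then $\mathsf P_{S,S}=1$, $\mathsf P_{S,S\cup i}=\Phi(\ell_{S,i})$ and $\mathsf P_{\emptyset,[n]}=p_{\mathcal K}$.

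Differentiate the probability with respect to each threshold in turn. Conditioning on $\ell_{S,i}(\xi+Z)=0$ replaces every other normal by its component orthogonal to $e_{S,i}$. Therefore

$$\nabla\mathsf P_{S,T}=\sum_{i\notin S}\phi(\ell_{S,i})\,e_{S,i}\,\mathsf P_{S\cup i,T}.\tag{5}$$

### B.2 A lemma on posets

A poset is *connected* if its comparability graph is connected.

**Lemma 5.** *A finite connected poset can be enumerated as $a_1,\dots,a_n$ so that exactly one word in the expansion of $[\dots[[a_1,a_2],a_3],\dots,a_n]$ is a linear extension.*

*Proof.* Call an element *extremal* if it is minimal or maximal. We first show that, for $n\ge2$, some extremal element can be removed without disconnecting the poset.

The extremal elements comparable or equal to a given element form a connected set, and these sets intersect for comparable elements. So the extremal elements induce a connected graph. Remove a leaf of a spanning tree of this graph, and suppose by symmetry that the leaf is maximal. The other extremal elements stay connected, and every remaining element lies above or equals a minimal one. Thus the remaining poset is connected.

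Repeating this removal gives an enumeration in which each $a_t$, for $t\ge2$, is extremal in $\{a_1,\dots,a_t\}$ and comparable to an earlier element. The words in the expansion arise by placing each $a_t$ at the left or right end. At each step, exactly one of the two placements respects the order. ∎

### B.3 The main construction

**Proposition 1.** *Let $U_1,\dots,U_J$ and $E$ be as in Lemma 3, and let $\mathfrak C$ be a finite family of cones. Let $\mathcal K\in\mathfrak C$ be irreducible, with rank $n\ge1$ and normal space $W$. There is an iterated commutator $\zeta$ of $n$ elements of $[\mathcal G,\mathcal G]$ with the following properties.*

*(a) $\zeta\in\mathcal N_{U_j}$ whenever $W\not\subseteq\operatorname{span}_{E_0}\nabla U_j$.*

*(b) $\zeta p_{\mathcal K}=1$.*

*(c) $\zeta p_{\mathcal K'}=0$ if $\mathcal K'\in\mathfrak C$ has rank at most $n$ and its apex differs from that of $\mathcal K$.*

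*(d) For each $\mathcal K'\in\mathfrak C$, we have $\zeta\mathsf P_{\mathcal K'}=\mathsf P_{\mathcal K'}C$ with $C$ constant. Moreover, $C=0$ if $\mathcal K'$ has rank below $2n$ and its normal space is orthogonal to $W$.*

*Proof.* **Step 1: the action on one form.** Let $\Lambda$ be the finite set of forms of all cones in $\mathfrak C$. For $\ell\in\Lambda$, apply a symmetry $\delta$ to the equations $\nabla\phi(\ell)=-\ell\phi(\ell)\nabla\ell$ and $\nabla\Phi(\ell)=\phi(\ell)\nabla\ell$. This gives constants $\sigma_\ell(\delta)$ and $\tau_\ell(\delta)$ with

$$\delta\phi(\ell)=\sigma_\ell(\delta)\phi(\ell),\qquad\delta\Phi(\ell)=\sigma_\ell(\delta)\Phi(\ell)+\tau_\ell(\delta).$$

Direct calculation shows that

$$\sigma_\ell([\delta,\delta'])=0,\qquad\tau_\ell([\delta,\delta'])=\sigma_\ell(\delta')\tau_\ell(\delta)-\sigma_\ell(\delta)\tau_\ell(\delta').$$

In particular, for $\eta\in[\mathcal G,\mathcal G]$, replacing $\eta$ by $[\eta,\delta]$ multiplies $\tau_\ell(\eta)$ by $\sigma_\ell(\delta)$.

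**Step 2: isolating one form.** Let $e_a=e_{[a-1],a}$ and $\ell_a=\ell_{[a-1],a}$ be the Gram-Schmidt basis and forms of $\mathcal K$. For each $j$ as in (a), choose $a(j)$ with $e_{a(j)}\notin\operatorname{span}_{E_0}\nabla U_j$. Then $\ell_{a(j)}^2\notin\mathcal F_{U_j}(E_0)$, so Lemma 3(i) gives $\sigma_{\ell_{a(j)}}(\delta_j)\ne0$.

Fix $a$ and start with $\eta=[\delta_0,\delta_0']$. By Lemma 3(ii), $\tau_{\ell_a}(\eta)\ne0$. Make the following replacements.

- For each $j$ with $a(j)=a$, replace $\eta$ by $[\eta,\delta_j]$. This puts $\eta$ in $\mathcal N_{U_j}$ and keeps $\tau_{\ell_a}(\eta)$ nonzero.
- For each $\ell\in\Lambda\setminus\{\pm\ell_a\}$, replace $\eta$ by $[\eta,\delta_0]-\sigma_\ell(\delta_0)\eta$. This makes $\tau_\ell(\eta)$ zero and multiplies $\tau_{\ell_a}(\eta)$ by $\sigma_{\ell_a}(\delta_0)-\sigma_\ell(\delta_0)$. That factor is nonzero by Lemma 3(i), applied to the nonconstant polynomial $(\ell^2-\ell_a^2)/2$.

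By Lemma 1, each replacement preserves membership in the ideals already reached. It also preserves the zeros already created. After rescaling by a constant, we obtain $\eta_a\in[\mathcal G,\mathcal G]$ with

$$\eta_a\in\bigcap_{j:\,a(j)=a}\mathcal N_{U_j},\qquad\tau_{\ell_a}(\eta_a)=1,\qquad\tau_\ell(\eta_a)=0\ \text{ for }\ell\in\Lambda\setminus\{\pm\ell_a\}.\tag{6}$$

By Lemma 1, every iterated commutator that uses each $\eta_a$ once satisfies (a).

**Step 3: the action on a cone.** Let $\mathcal K'\in\mathfrak C$ and $\mathsf P=\mathsf P_{\mathcal K'}$. Each $\eta_a$ annihilates the coefficients in (5). So $\eta_a\mathsf P$ solves the same linear system as $\mathsf P$, and $C_a=\mathsf P^{-1}\eta_a\mathsf P$ is constant. This matrix is supported on $S\subsetneq T$. Its $(S,S\cup i)$ entry is $\tau_\ell(\eta_a)$, where $\ell$ is the corresponding form of $\mathcal K'$. For any ordering $a_1,\dots,a_n$ of $[n]$,

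$$\eta_{a_1}\cdots\eta_{a_n}\mathsf P=\mathsf P\,C_{a_1}\cdots C_{a_n}.\tag{7}$$

Suppose the normal space of $\mathcal K'$ is orthogonal to $W$. Then none of its forms is $\pm\ell_a$, so each $C_a$ is supported on $|T\setminus S|\ge2$. The product in (7) vanishes if the rank is below $2n$. This proves (d).

If $\mathcal K'$ has rank below $n$, the product in (7) always vanishes. If its rank is $n$, then $\eta_{a_1}\cdots\eta_{a_n}p_{\mathcal K'}$ equals

$$\sum_{\emptyset=S_0\subsetneq\dots\subsetneq S_n=[n]}\ \prod_{t=1}^n(C_{a_t})_{S_{t-1},S_t}.\tag{8}$$

By (6), a chain contributes only if its successive forms are $\pm\ell_{a_1},\dots,\pm\ell_{a_n}$. The common zero set of the forms along a maximal chain is the apex. So (8) vanishes unless $\mathcal K'$ and $\mathcal K$ have the same apex. This proves (c).

**Step 4: a nonzero commutator.** Take $\mathcal K'=\mathcal K$ and write $v_i=\sum_{a\le i}L_{ia}e_a$, where $L_{ii}>0$. Give $[n]$ the partial order generated by the relations $a\prec i$ for $a<i$ with $L_{ia}\ne0$. This poset is connected, since otherwise the normals would split into two orthogonal families.

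Suppose $\operatorname{span}(v_i:i\in S)=\operatorname{span}(e_a:a\in A)$. Since $L_{ii}\ne0$, we have $S\subseteq A$, and comparing dimensions gives $S=A$. The set $A$ must also be downward closed. Hence a chain contributes to (8) only if $a_1,\dots,a_n$ is a linear extension and $S_t=\{a_1,\dots,a_t\}$ for all $t$.

Conversely, for a linear extension, the forms along this chain are exactly $\ell_{a_1},\dots,\ell_{a_n}$. The signs are positive because $L_{ii}>0$. Thus

$$\eta_{a_1}\cdots\eta_{a_n}p_{\mathcal K}=\mathbb 1[a_1,\dots,a_n\text{ is a linear extension}].$$

The commutator supplied by Lemma 5 therefore sends $p_{\mathcal K}$ to $\pm1$. Changing its sign if necessary gives (b). ∎

## C Proofs of the Theorems

In the coordinates $\xi$, we have $y_{im}=\langle v_{im},\xi+Z\rangle$, where the $v_{im}$ form a basis with Gram matrix $\Sigma$. Derivatives in $\mu$ are constant linear combinations of the $\partial_i$, so they commute with symmetries.

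### C.1 Choosing an irreducible cone

Fix an objective $m$, a nonempty $S\subseteq[q]$ and a threshold $s$. For $i\in S$, the derivative of $[\min_{l\in S}y_{lm}-s]_+$ in $y_{im}$ is, almost everywhere, the indicator of

$$\{y_{im}\ge s,\ \ y_{lm}\ge y_{im}\text{ for }l\in S\setminus i\}.$$

The sum of these derivatives is the indicator of $\{y_{lm}\ge s\text{ for }l\in S\}$. Call these cones the *corners* of $(m,S,s)$. They all have rank $|S|$, normal space $W_{m,S}=\operatorname{span}(v_{im}:i\in S)$, and apex $\{y_{im}=s\text{ for }i\in S\}$.

**Lemma 6.** *At least one corner is irreducible, and the choice can be made independently of $s$.*

*Proof.* Consider the simplex with vertices $0$ and $v_{im}$, $i\in S$. Its vertices correspond to the corners. Up to sign, the normals of a corner are the edges at the corresponding vertex.

Let $AB$ be a longest edge. For every other vertex $C$,

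$$2\langle B-A,C-A\rangle=|AB|^2+|AC|^2-|BC|^2>0.$$

So one normal of the corner at $A$ is non-orthogonal to all the others. ∎

### C.2 Proof of Theorem 1

**Upper bound.** Distinct components of the graph in Definition 2 are independent. Each factor inside an expectation in (2) involves only one component. Every expectation is therefore a product of smooth functions of at most $\kappa$ coordinates of $\mu$. This gives $\kappa$-ary formulas for $\alpha$ and, by the product rule, for $\nabla\alpha$.

**Reduction to cone probabilities.** For each objective $m$, use Lemma 6 to choose

$$D_m\in\Big\{\frac{\partial}{\partial\mu_{1m}},\ \dots,\ \frac{\partial}{\partial\mu_{qm}},\ \sum_i\frac{\partial}{\partial\mu_{im}}\Big\}$$

so that $D_m$ produces an irreducible corner for $S=[q]$. Put $F=D_1\cdots D_M\alpha$, and set $c_m=0$ for $m>M$.

Differentiate (2) under the expectation. The term indexed by $(c,S)$ becomes either zero or $\pm w_c$ times a product of cone probabilities, one for each component $B'$. The cone for $B'$ has rank at most $\kappa$ and apex

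$$\{y_{im}=c_m\ \text{ for }(i,m)\in B'\text{ with }i\in S\}.$$

Let $\mathfrak C$ be the family of these cones.

Choose a component $B$ of size $\kappa$ and a point $c^*$ with $w_{c^*}\ne0$. Let $\mathcal K$ be the cone for $B$ in the term $(c^*,[q])$. It has rank $\kappa$, and we claim that it is irreducible.

Group its normals by objective, with each constraint coordinate in a group of its own. Each group is connected, by the choice of the $D_m$, and it spans the same space as the corresponding vectors $v_{im}$. A nonzero covariance between two groups makes their spans non-orthogonal, so it yields a pair of non-orthogonal normals. Since $B$ is connected, the claim follows.

**Applying the symmetry.** Suppose that a formula computes $\alpha$ or $\nabla\alpha$, using calls with fewer than $\kappa$ arguments and normal calls of dimension below $\kappa$. Apply Proposition 1 to $\mathcal K$ and to the argument sets of the calls of the first kind.

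By part (a) and Lemmas 2 and 4, every defect of $\zeta$ vanishes. So $\zeta$ annihilates every computed function. Since $\zeta$ commutes with derivatives, $\zeta F=0$.

We now compute $\zeta F$ directly. A factor in a nonzero term $(c,S)$ has the same apex as $\mathcal K$ only if it belongs to $B$, we have $B\subseteq S\times[M+V]$, and $c$ agrees with $c^*$ on the objectives in $B$. In that case the factor equals $p_{\mathcal K}$. By parts (b) and (c), $\zeta F$ is obtained by keeping these terms and deleting the factor $p_{\mathcal K}$.

If $B$ is the only component, this gives $\zeta F=\pm w_{c^*}\ne0$, a contradiction.

Otherwise, $\zeta F=\mathbb E[(u+u')(y_{B^c})]$, where $u$ collects the terms with $S=[q]$ and $u'$ collects the rest. The function $u$ is a nontrivial linear combination of indicators of distinct translates of one simplicial cone in $\mathbb R^{B^c}$. It is nonzero, because differentiating along all edges of the cone turns these indicators into distinct point masses. Its support contains no line.

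Let $\Delta$ be the product of all coordinate derivatives on $\mathbb R^{B^c}$. Each term of $u'$ omits a coordinate, so $\Delta u'=0$. A nonzero distribution whose support contains no line has a nonzero derivative in every direction, and the support of that derivative again contains no line. Hence $\Delta u\ne0$, and so $u+u'\ne0$.

Gaussian convolution is injective on bounded functions modulo null sets. Thus $\zeta F$ is a nonzero analytic function, a contradiction. ∎

### C.3 Proof of Theorem 2

Take $b$ and $\Gamma$ in place of $\mu$ and $\Sigma$. Then $\Phi_n(b;\Gamma)$ is a product of probabilities of irreducible cones, one for each component. This gives the upper bound.

For the lower bound, suppose that a formula with $k<\kappa$ exists, possibly with normal calls of dimension below $\kappa$. Apply Proposition 1 to the cone of a largest component. As in C.2, the formula forces $\zeta\Phi_n=0$. By parts (b) and (c), however, $\zeta\Phi_n$ is the product of the other factors, which is positive. ∎

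### C.4 Proof of Theorem 3

For nonempty $R\subseteq[q]$ and $s\in\mathcal Z_m$, put

$$G^m_{R,s}=\mathbb E\Big[\min_{i\in R}y_{im}-s\Big]_+.$$

By independence, (2) becomes

$$\alpha=\sum_R\ \sum_{s\in\mathcal Z_1,\ t\in\mathcal Z_2}Q_R(s,t)\,G^1_{R,s}\,G^2_{R,t},\qquad Q_R(s,t)=(-1)^{|R|+1}\!\!\sum_{c:\,c_1=s,\,c_2=t}\!\!w_c\prod_{m\ge3}G^m_{R,c_m}.\tag{9}$$

Using one call for each $G^m_{R,s}$ gives the upper bound.

Now consider a $k$-ary formula for $\alpha$ with $J$ calls. Call $S\subseteq[q]$ *large* if $|S|>k/2$. Let $\mathfrak C$ contain all corners of all triples $(m,R,s)$. For large $S$, let $\zeta^m_{S,s}$ be the symmetry that Proposition 1 assigns to an irreducible corner of $(m,S,s)$. We bound, in two ways, the rank over $E$ of the matrix

$$\mathsf H_{(S,s),(T,t)}=\zeta^2_{T,t}\,\zeta^1_{S,s}\,\alpha,\qquad S,T\text{ large},\quad s\in\mathcal Z_1,\ t\in\mathcal Z_2.$$

**The rank is at most $J(k+1)$.** Write $\zeta=\zeta^1_{S,s}$, $\zeta'=\zeta^2_{T,t}$ and $h_j=h_j(\zeta)$. By Lemma 2, $\zeta\alpha=\sum_jA_jh_j$ with $h_j\in\mathcal F_{U_j}(E)$.

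Suppose $h_j\ne0$. Then Proposition 1(a) shows that the span of $\nabla U_j$ contains $W_{1,S}$. This span has dimension at most $k<|S|+|T|$, so it cannot also contain $W_{2,T}$. Hence $\zeta'\in\mathcal N_{U_j}$, and

$$\zeta'h_j=\sum_a(h_j)_a\,\zeta'u_{j,a},$$

where the $u_{j,a}$ are the at most $k$ elements chosen from $U_j$ in A.1. This identity also holds when $h_j=0$. Consequently,

$$\zeta'\zeta\alpha=\sum_j\Big(h_j\cdot\zeta'A_j+\sum_a(h_j)_a\cdot A_j\,\zeta'u_{j,a}\Big).$$

There are at most $J(k+1)$ summands. Each is a quantity depending only on the row times a quantity depending only on the column. So $\operatorname{rank}\mathsf H\le J(k+1)$.

**The action on the functions $G$.** For $G=G^m_{R,s}$, Euler's identity for homogeneous functions and Gaussian integration by parts give

$$G=\sum_{i\in R}(\mu_{im}-s)\frac{\partial G}{\partial\mu_{im}}+\sum_{i,l\in R}\operatorname{Cov}(y_{im},y_{lm})\frac{\partial^2G}{\partial\mu_{im}\,\partial\mu_{lm}}.\tag{10}$$

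The first derivatives of $G$ are corner probabilities. By (10), a symmetry that annihilates them also annihilates $G$. For large $S$, Proposition 1 now gives three facts.

1. $\zeta^m_{S,s}G^m_{R,s'}=0$ if $|R|\le|S|$ and $(R,s')\ne(S,s)$. This follows from part (c).
2. $\zeta^m_{S,s}G^m_{S,s}\ne0$. Indeed, one of its directional derivatives equals $1$ by part (b).
3. For $m'\ne m$, the symmetry $\zeta^m_{S,s}$ annihilates every $G^{m'}_{R,s'}$ and every $\zeta^{m'}_{T,t}G^{m'}_{R,s'}$.

To see the third fact, use (10) and part (d). They express these functions through the entries of the matrices $\mathsf P$ of corners for objective $m'$, their derivatives, the coordinates $\xi$, and constants. Those corners have rank at most $q\le k<2|S|$, and their normal spaces are orthogonal to $W_{m,S}$. So part (d) shows that $\zeta^m_{S,s}$ annihilates all these entries.

**The rank is at least $K$ times the number of large sets.** Let $\mathsf G_m$ be the square matrix with entries $\zeta^m_{S,s}G^m_{R,s'}$, with rows $(S,s)$ and columns $(R,s')$, where $S$ and $R$ are large. By facts 1 and 2, it is triangular with nonzero diagonal when the sets are ordered by size. Hence it is invertible.

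Apply $\zeta'\zeta$ to (9). Fact 1 removes the sets $R$ that are not large, and fact 3 gives

$$\mathsf H=\mathsf G_1\Big(\bigoplus_{R\text{ large}}Q_R\Big)\mathsf G_2^{\mathsf T}.$$

It remains to show that $\operatorname{rank}Q_R\ge K$ for each large $R$.

Consider the functions $G^m_{R,s}$ with $m\ge3$ and $s\in\mathcal Z_m$. By facts 1–3, the derivations $\zeta^m_{R,s}$ act on them by an invertible diagonal matrix. They are therefore algebraically independent over $\mathbb C$, and substituting numbers for them cannot increase the rank of $Q_R$.

Substitute $1$ when $s=r_m$ and $0$ otherwise. Up to sign, $Q_R$ becomes the coefficient matrix in (1) for the slice of the non-dominated region just above $(r_3,\dots,r_M)$. That slice is the non-dominated region of the projection of $\mathcal P$ to the first two objectives. For $M=2$, no substitution is needed.

This planar region is a staircase. Up to a null set, it is

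$$\bigcup_{a=1}^K[s_a,s_{a+1})\times[t_a,\infty),\qquad s_1<\dots<s_K<s_{K+1}=\infty,\quad t_1>\dots>t_K.$$

Its nonzero coefficients are $1$ at $(s_a,t_a)$ and $-1$ at $(s_{a+1},t_a)$ for $a<K$. They form an invertible bidiagonal $K\times K$ matrix. So $\operatorname{rank}Q_R\ge K$.

Combining the two bounds gives

$$J(k+1)\ \ge\ \operatorname{rank}\mathsf H\ \ge\ K\sum_{j>k/2}\binom qj.$$

For $k=q$ with $q$ odd, the sum is $2^{q-1}$. For $k=q$ with $q$ even, it is $\tfrac12\big(2^q-\binom q{q/2}\big)\ge2^{q-2}$. ∎
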